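\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Aut}{Aut}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\Head}{\mathrm{Head}}
\newcommand{\rSPR}{\mathrm{rSPR}}
\newcommand{\VP}{\mathrm{Vert}^{+}}
\newcommand{\VM}{\mathrm{Vert}^{-}}

\title{Sampling Phylogenetic Networks:\\ A Bijective Proof of the Symmetry Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenetic networks can be sampled by proposing random rearrangement moves and accepting them by a Metropolis-Hastings rule. Van Iersel, Janssen, Jones, Murakami and Reichling showed that, for leaf-labelled networks, this rule should contain the ratio of the numbers of automorphisms after and before the move. Their proof takes a quotient of a Markov chain on fully labelled networks. We give a short direct proof. If a move is paired with an isomorphism from its result to a fixed representative, then the pair has a unique reverse, and detailed balance follows from one equation. No internal labels, orbit counts or quotient chains are needed. The proof covers all five move types, every space of networks, and every positive target distribution.
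\end{abstract}

\section{Introduction}
A phylogenetic network describes the ancestry of a set of taxa whose lineages may merge as well as split. Bayesian methods explore such networks by a random walk, in which each step relocates, adds or removes an edge. Only the leaves of a network have names, so different moves can have the same outcome. The number of moves from $N$ to $N'$ may therefore differ from the number of moves back, and a sampler that overlooks this is biased.

\subsection{Corrections for Symmetry}
The main theorem of van Iersel et al.\ \cite[Theorem~3]{source} removes this bias by a factor $|\Aut(N')|/|\Aut(N)|$ in the acceptance ratio. To prove it, they label all internal nodes from a pool of labels, and develop Metropolis-Hastings for the quotient of a Markov chain by a group action. They then count the labellings of each network, and cancel the resulting factorials against the probability of drawing new labels. A lifting lemma deals with the possibility that the labelled space is disconnected. We know of no other proof of this theorem.

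The same ratio occurs in other settings. Hoffman \cite[Proposition~2.1]{hoffman} found it for adding and removing a leaf of a rooted tree, and Hibshman \cite{hibshman} for edge changes on a fixed node set. Kim, Lee and Oh \cite[Section~4]{kim} use it to correct the balance conditions of generative models for graphs. These arguments group the moves into orbits, identify the stabiliser of a move with that of its reverse, and apply the orbit-stabiliser theorem on each side.

\subsection{Our Contribution}
We prove the theorem of van Iersel et al.\ (Theorem~\ref{thm:main}) from one bijection (Lemma~\ref{lem:reverse}), without counting either labellings or orbits. The only fact about automorphisms that we use is that a network isomorphic to $N'$ has exactly $|\Aut(N')|$ isomorphisms to $N'$. Separately, we give a short proof of their result that the correction is trivial for orchard networks (Theorem~\ref{thm:orchard}).

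The ideas behind the bijection are classical. Counting maps to fixed representatives and reversing them is the usual explanation for the weighted symmetry of Brandt matrices in number theory (see \cite{gross}). Checking detailed balance with an auxiliary variable and an involution is standard for Markov chains \cite{green,tierney,neklyudov}. Our contribution is to apply these ideas to network moves, with an isomorphism as the auxiliary variable.

\section{Preliminaries}
This section recalls the networks, moves and proposals of \cite{source}. No result of that paper is used.

\subsection{Markov Chains}
A transition matrix $P$ on a countable set satisfies \emph{detailed balance} for a distribution $\pi$ if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x\neq y$. Summing over $y$ then shows that $\pi$ is stationary. If $P$ is irreducible and aperiodic and has a stationary distribution $\pi$, then the chain converges to $\pi$ from every initial distribution \cite[Theorem~1.8.3]{norris}. In particular, $\pi$ is then the only stationary distribution.

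\subsection{Phylogenetic Networks}
\begin{definition}
A \emph{network} on a set $X$ of $n$ taxa is a finite acyclic digraph without parallel edges in which each node has (indegree, outdegree) equal to $(0,1)$, $(1,2)$, $(2,1)$ or $(1,0)$. Such nodes are called the \emph{root}, \emph{tree nodes}, \emph{reticulations} and \emph{leaves}, respectively. The root is unique and the set of leaves is $X$. An \emph{isomorphism} of networks is a digraph isomorphism that fixes each leaf, and $\Aut(N)$ is the set of isomorphisms from $N$ to itself.
\end{definition}

If there are $t$ tree nodes and $k$ reticulations, then summing outdegrees and indegrees shows that the number of edges is $1+2t+k=t+2k+n$. Hence $t=n+k-1$, and there are $2n+3k-1$ edges.

\subsubsection{Rearrangement Moves}
A \emph{proposal} on a network $N$ consists of one of the five types below together with the data for that type. It is \emph{valid} if the stated conditions hold and the replacement yields a network. A valid proposal $m$ is called a \emph{move}, and its result is written $m(N)$.

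\begin{definition}[Horizontal moves]
An $\rSPR$ proposal is a triple $m=(e,z,(p',c'))$, where $e$ and $(p',c')$ are edges and $z$ is an endpoint of $e$. In a $\Tail$ proposal $z$ must be the tail of $e$, and in a $\Head$ proposal it must be the head. The conditions are that $z$ has edges $(p,z)$ and $(z,c)$ besides $e$, and that $z\notin\{p',c'\}$. The replacement is
\[
(p,z),\ (z,c),\ (p',c')\quad\longrightarrow\quad(p',z),\ (z,c'),\ (p,c).
\]
The \emph{reverse} of $m$ is the proposal $m^{-1}=(e,z,(p,c))$ on $m(N)$, of the same type.
\end{definition}

\begin{definition}[Vertical moves]
Consider the replacement
\[
(u,v),\ (u',v')\quad\longleftrightarrow\quad(u,w),\ (w,v),\ (u',w'),\ (w',v'),\ (w,w').
\]
A $\VP$ proposal is an ordered pair of edges $((u,v),(u',v'))$. On condition that they are distinct, it performs the replacement from left to right, with new nodes $w,w'$ that may have any unused names. A $\VM$ proposal is an edge $(w,w')$. On condition that $w$ is a tree node and $w'$ a reticulation, it performs the replacement from right to left and deletes $w,w'$. Each of these two moves is the \emph{reverse} of the other.
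\end{definition}

In all cases, $m^{-1}$ performs the replacement of $m$ backwards. So $m^{-1}$ is valid, it restores $N$ (if reinserted nodes get their old names), and its reverse is $m$. Since the definitions do not depend on the names of internal nodes, we also have the following.

\begin{observation}\label{obs:rename}
An isomorphism $\phi\colon D\to D'$ sends the proposals $m$ on $D$ bijectively to the proposals $\phi(m)$ on $D'$, preserving type and validity. For a move $m$, it \emph{induces} an isomorphism from the result of $m$ to the result of $\phi(m)$, which agrees with $\phi$ on the old nodes that remain and matches the new nodes, if any, in order. The induced isomorphism sends $m^{-1}$ to $\phi(m)^{-1}$.
\end{observation}

\subsubsection{Spaces of Networks}
A \emph{space} is any set of isomorphism classes of networks on $X$. We choose one representative of each class in the space, and write $\N$ for the countable set of these representatives.

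\section{Symmetries and Proposal Ratios}
We first describe the sampler and then prove that it has the intended stationary distribution.

\subsection{Proposal Ratios}
At a network $N$ with $a=2n+3k-1$ edges, the sampler draws a type $M$ with a fixed probability $\PP(M)$, and then a uniformly random proposal $m$ of that type. Types of probability zero are ignored, and the two vertical types are either both used or both unused. The probability of drawing $m$ is thus
\[
g(m)=\PP(M)\cdot
\begin{cases}
1/(2a^2)&\text{if }M=\rSPR,\\
1/a^2&\text{if }M\in\{\Tail,\Head,\VP\},\\
1/a&\text{if }M=\VM.
\end{cases}
\]
(In \cite{source}, a $\VP$ proposal also draws labels for the new nodes. These affect neither the isomorphism class of the result nor the acceptance probability, so we omit them.) If vertical moves are used, put $\rho=\PP(\VM)/\PP(\VP)$. A vertical move changes $a$ by $3$, so
\begin{equation}\label{eq:ratio}
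\frac{g(m^{-1})}{g(m)}=
\begin{cases}
1&\text{for $\rSPR$, $\Tail$ and $\Head$ moves},\\[4pt]
\rho\,\dfrac{(2n+3k-1)^2}{2n+3k+2}&\text{for $\VP$ moves},\\[10pt]
\dfrac1\rho\,\dfrac{2n+3k-1}{(2n+3k-4)^2}&\text{for $\VM$ moves}.
\end{cases}
\end{equation}

If $m$ is valid and $m(N)$ is isomorphic to some $N'\in\N$, the sampler goes to $N'$ with an \emph{acceptance probability} $A(m)$. In all other cases it stays at $N$. The \emph{proposal chain} is the chain obtained by taking $A=1$. By Observation~\ref{obs:rename}, neither the proposal chain nor the sampler in Theorem~\ref{thm:main} depends on the choice of representatives. An implementation may therefore simply continue from $m(N)$.

\subsection{The Hastings Ratio for Leaf-Labelled Networks}
The reverse of a move $m$ acts on $m(N)$. To turn it into a move on the representative $N'$, we must choose an isomorphism between the two. We record this choice: for $N,N'\in\N$, let
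\[
S(N,N')=\{(m,\phi): m\text{ is a move on }N\text{ and }\phi\colon m(N)\to N'\text{ is an isomorphism}\}.
\]

\begin{lemma}\label{lem:reverse}
There is a bijection $(m,\phi)\mapsto(m',\phi')$ from $S(N,N')$ to $S(N',N)$ with $m'=\phi(m^{-1})$.
\end{lemma}
\begin{proof}
The isomorphism $\phi^{-1}$ sends $m'$ to $m^{-1}$, so it induces an isomorphism $\phi'\colon m'(N')\to N$ between their results. This defines the map. Applying the construction twice returns $(m,\phi)$. Indeed, $\phi'$ sends the reverse of $m'$ to the reverse of $m^{-1}$, which is $m$. The isomorphism induced by $(\phi')^{-1}$ agrees with $\phi$ on the old nodes of $m(N)$. If $m$ adds nodes $w,w'$, it sends them to the nodes that $m'$ deleted, which are $\phi(w),\phi(w')$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3]{source}}]\label{thm:main}
Let $\pi$ be a positive distribution on a space $\N$. For a move $m$ on $N\in\N$ whose result is isomorphic to $N'\in\N$, take
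\[
A(m)=\min\left(1,\ \frac{\pi(N')}{\pi(N)}\,\frac{|\Aut(N')|}{|\Aut(N)|}\,\frac{g(m^{-1})}{g(m)}\right),
\]
where the last factor is given by \eqref{eq:ratio}. Then the sampler satisfies detailed balance for $\pi$, so $\pi$ is stationary. If the proposal chain on $\N$ is irreducible and aperiodic, then $\pi$ is the unique stationary distribution and the sampler converges to it from every starting network.
\end{theorem}
\begin{proof}
Let $P$ be the transition matrix of the sampler and let $N,N'\in\N$ be distinct. A move on $N$ whose result is isomorphic to $N'$ occurs in exactly $|\Aut(N')|$ pairs of $S(N,N')$: if $\phi$ is one isomorphism, then the isomorphisms are the maps $\alpha\circ\phi$ with $\alpha\in\Aut(N')$. Hence
\begin{equation}\label{eq:flow}
\begin{split}
\pi(N)P(N,N')
&=\sum_{(m,\phi)\in S(N,N')}\frac{\pi(N)\,g(m)\,A(m)}{|\Aut(N')|}\\
&=\sum_{(m,\phi)\in S(N,N')}\min\left(\frac{\pi(N)\,g(m)}{|\Aut(N')|},\ \frac{\pi(N')\,g(m^{-1})}{|\Aut(N)|}\right).
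\end{split}
\end{equation}
Because $g$ depends only on the type and the number of edges, the bijection of Lemma~\ref{lem:reverse} has $g(m')=g(m^{-1})$ and $g((m')^{-1})=g(m)$. It therefore matches the last sum term by term with the corresponding sum for $\pi(N')P(N',N)$, merely swapping the two arguments of each minimum. This is detailed balance.

Finally, all the probabilities $A(m)$ are positive, so every transition that is possible in the proposal chain is possible in the sampler. The sampler thus inherits irreducibility and aperiodicity, which gives uniqueness and convergence.
\end{proof}

For $\rho=1$, the three cases of \eqref{eq:ratio} give exactly the three acceptance functions of \cite[Theorem~3]{source}. That theorem tacitly takes the two vertical types to be equally likely, and the factor $\rho$ is needed otherwise. Indeed, omitting it amounts to using the weights $\pi(N)\rho^{-k}$ in Theorem~\ref{thm:main}, where $k$ is the number of reticulations of $N$.

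\subsection{Orchard Networks}
This subsection is independent of the proof above. To \emph{suppress} a node with one parent and one child is to replace it by an edge from the parent to the child. Let $x,y$ be distinct leaves with parents $p_x,p_y$. A \emph{cherry reduction} is one of the following two operations. If $p_x=p_y$, delete $x$ and suppress $p_x$. If $p_x$ is a reticulation and $(p_y,p_x)$ is an edge, delete this edge and suppress $p_x$ and $p_y$. A network is \emph{orchard} if some sequence of cherry reductions turns it into a single edge \cite{erdos,janssen}.

The next result is derived in \cite{source} from a lemma of Bai et al.\ \cite{bai} on numbers of paths in orchard networks. It also follows straight from the definition.

\begin{theorem}[{\cite[Theorem~4]{source}}]\label{thm:orchard}
The only automorphism of an orchard network is the identity.
\end{theorem}
\begin{proof}
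We use induction on the length of the sequence of reductions; the claim is clear for a single edge. An automorphism $\alpha$ fixes every leaf, and so it fixes the parent of every leaf. It therefore fixes everything that the first reduction deletes or suppresses. After the deletion, each node to be suppressed has a unique parent and a unique child, and $\alpha$ fixes these too. Thus $\alpha$ restricts to an automorphism of the reduced network, which is the identity by induction. Hence $\alpha$ fixes all nodes.
\end{proof}

\section{Discussion}
Equation~\eqref{eq:flow} explains the correction as an ordinary Hastings ratio. Imagine that the sampler, after drawing a move, also draws a uniformly random isomorphism from the result to its representative. This extra draw has probability $1/|\Aut(N')|$ on the way out and $1/|\Aut(N)|$ on the way back, and it makes each step uniquely reversible. It never has to be carried out, since it affects neither the acceptance probability nor the next state.

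The same argument gives the general correction for group actions in \cite[Theorem~2]{source}. Let a finite group $\Gamma$ act on states and transitions, respecting endpoints, reversal and proposal probabilities. For representatives $x,y$ of orbits $U,V$, use the pairs $(m,\gamma)$ in which $m$ starts at $x$ and $\gamma\in\Gamma$ sends the end of $m$ to $y$. Each transition from $x$ into $V$ occurs in $|\Gamma|/|V|$ pairs, and $(m,\gamma)\mapsto(\gamma(m^{-1}),\gamma^{-1})$ is the required bijection. So \eqref{eq:flow} applies with $|\Gamma|/|U|$ and $|\Gamma|/|V|$ in place of $|\Aut(N)|$ and $|\Aut(N')|$, and the correction factor is $|U|/|V|$.

Our proof leaves the sampler itself unchanged. The questions raised in \cite{source} about its mixing time and about faster computation of $|\Aut(N)|$ are not addressed here.

\begin{thebibliography}{99}

\bibitem{bai}
A.~Bai, P.~L. Erd\H{o}s, C.~Semple, and M.~Steel.
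Defining phylogenetic networks using ancestral profiles.
\emph{Mathematical Biosciences}, 332:108537, 2021.

\bibitem{erdos}
P.~L. Erd\H{o}s, C.~Semple, and M.~Steel.
A class of phylogenetic networks reconstructable from ancestral profiles.
\emph{Mathematical Biosciences}, 313:33--40, 2019.

\bibitem{green}
P.~J. Green.
Reversible jump Markov chain Monte Carlo computation and Bayesian model determination.
\emph{Biometrika}, 82(4):711--732, 1995.

\bibitem{gross}
B.~H. Gross.
Heights and the special values of $L$-series.
In \emph{Number Theory (Montreal, 1985)}, CMS Conference Proceedings 7, pages 115--187. American Mathematical Society, 1987.

\bibitem{hibshman}
J.~I. Hibshman.
Ratio of symmetries between any two $n$-node graphs.
arXiv:2205.05726, 2022.

\bibitem{hoffman}
M.~E. Hoffman.
Combinatorics of rooted trees and Hopf algebras.
\emph{Transactions of the American Mathematical Society}, 355:3795--3811, 2003.

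\bibitem{janssen}
R.~Janssen and Y.~Murakami.
On cherry-picking and network containment.
\emph{Theoretical Computer Science}, 856:121--150, 2021.

\bibitem{kim}
H.~Kim, S.~Lee, and M.~Oh.
Symmetry-aware GFlowNets.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2506.02685.

\bibitem{neklyudov}
K.~Neklyudov, M.~Welling, E.~Egorov, and D.~Vetrov.
Involutive MCMC: a unifying framework.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.16653.

\bibitem{norris}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\bibitem{tierney}
L.~Tierney.
A note on Metropolis-Hastings kernels for general state spaces.
\emph{Annals of Applied Probability}, 8(1):1--9, 1998.

\bibitem{source}
L.~van Iersel, R.~Janssen, M.~Jones, Y.~Murakami, and C.~Reichling.
Metropolis-Hastings sampling of phylogenetic networks: correcting for symmetries.
arXiv:2608.12430, 2026.

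\end{thebibliography}
\end{document}
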